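# Trajectory Alignment Is Quasi-NP-Hard to Approximate within $k^{1-\varepsilon}$: an All-or-Nothing Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-based anonymization makes $k$ trajectories identical by aligning their points and then generalizing or suppressing them. Optimal alignment under the log cost is known to be NP-hard. In this paper, we determine its approximability up to a factor $k^{\varepsilon}$, assuming that NP has no quasi-polynomial time algorithms. Pairwise alignments give ratio $k-1$. In contrast, it is hard to distinguish groups that can be anonymized at a $k^{-1+\varepsilon}$ fraction of the cost of total suppression from groups that require a $1-1/k$ fraction. This holds for every positive space weight, on grids whose coordinates have polynomially many bits. When time is not charged, ratio $k^{1-\varepsilon}$ is already hard with two locations. Under the same assumption, this ratio is also hard for making $k$ binary strings equal by deletions and for minimizing a union of translates of $k$ integer sets.

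**Keywords.** Trajectories, k-anonymity, longest common subsequence, hardness of approximation

## 1 Introduction

A trajectory database is $k$-anonymous when each released trajectory coincides with at least $k-1$ others. Nergiz, Atzori, Saygın and Güç [14] achieve this by forming groups and aligning the trajectories within each group. Aligned points are replaced by their bounding box, and the other points are suppressed. They measure the damage by a *log cost*, prove that optimal alignment is NP-hard, and use a heuristic. This leaves a basic question for the data owner: if a group can be anonymized with very little damage, can a useful anonymization be found efficiently?

We answer this question in the worst case. Define the *loss* of an anonymization as its log cost divided by the cost of suppressing everything. If the optimal loss is $\alpha$, then $k-1$ pairwise alignments achieve loss at most $(k-1)\alpha$. Almost all information can therefore be retained when $\alpha=o(1/k)$.

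Slightly above this threshold, almost nothing can be guaranteed. Assume that NP has no quasi-polynomial time algorithms, let $k$ be part of the input, and fix $\varepsilon>0$. We prove the following.

- No quasi-polynomial time algorithm distinguishes optimal loss at most $k^{-1+\varepsilon}$ from optimal loss at least $1-1/k$. This holds for any positive space weight and any time weight, with coordinates of polynomially many bits (Theorem 15).
- In the same setting, a weaker anonymity requirement does not help. For fixed $\gamma\in(0,1]$, it is hard to distinguish databases with a $k$-anonymization of loss $o(1)$ from those in which every $\lceil k^\gamma\rceil$-anonymization has loss $1-o(1)$ (Theorem 15).
- With time weight zero and only two locations, it is hard to distinguish loss at most $k^{-1+\varepsilon}$ from loss at least $1/3200$ (Theorem 17).

The difficulty is that every two trajectories in a hard instance must be almost identical, which leaves no room for the usual gadgets. Our trajectories repeat one route many times and occasionally skip a stop. The only useful choice is then a time shift for each trajectory. We show that such shifts can encode a hard system of linear equations, although each shift carries only polylogarithmically many bits.

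**Outline of the paper.** Section 2 gives applications and Section 3 reviews earlier work. Section 4 defines the problem and proves the upper bound. Section 5 proves a decoding lemma, which Section 6 uses to construct a hard game of time shifts. Section 7 turns the game into trajectories. Section 8 treats two locations and unions of translates, and Section 9 concludes.

## 2 Motivating Applications

### 2.1 Publishing Trajectories

A database of exactly $k$ trajectories admits only one grouping. A lower bound for alignment therefore applies to every method that generalizes and suppresses points in the model of [14], however it forms its groups.

### 2.2 Comparing Sequences

For $k$ strings of length $n$, let LCS denote the length of a longest common subsequence. The *alignment distance* $n-\mathrm{LCS}$ counts the deletions per string needed to make the strings equal [4]. It is the natural objective for closely related sequences, where an approximation of LCS says little.

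### 2.3 Aligning Mass Spectra

In protein sequencing, spectra with unknown mass offsets are shifted to agree as much as possible. Nicolas and Böcker [15] model this as *Minimum Soapy Union*: translate $k$ finite sets of integers so that their union is smallest. They prove APX-hardness and ask whether a constant ratio is achievable. Theorem 18 gives a negative answer under our assumption.

## 3 Related Work

### 3.1 $k$-Anonymity of Tables and Trajectories

For tables, optimal $k$-anonymity is NP-hard [13] and has an $O(k)$-approximation [1]. The difficulty there is grouping, since the cost of a given group is easy to compute. For trajectories, [14] shows that even a given group is hard, by reduction from the LCS problem [12]. That result concerns exact optimization.

### 3.2 Common Subsequences

The reduction of Jiang and Li [11], combined with [17], makes LCS NP-hard to approximate within $n^{1-\varepsilon}$. Smaller alphabets are studied in [3]. These results concern the symbols retained. Even their positive instances lose most symbols, so they give no large gap for deletions. Das and Saha [4] study approximation of the alignment distance. They start from the factor 2 obtained by solving two halves of the input exactly, and their running times have exponent linear in $k$.

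### 3.3 Codes and Probabilistically Checkable Proofs

We use Håstad's theorem [9] and the extractors of [7] as black boxes. Several other ideas are borrowed. Lemma 6 is the folded Reed–Solomon argument of [6, 7]. The consistency argument in Lemma 8 is in the spirit of the plane test of Raz and Safra [16], and its recursion resembles that of Ben-Sasson and Sudan [2]. Selecting list elements by a small piece of advice comes from the decoding of tensor codes [5, 10]. Dispersers are used to amplify gaps in [17], and Lemma 16 is a variant of the self-matching property of synchronization strings [8].

The new ingredients are a recursion that tolerates lists far longer than the number of positions, and a game played only by translations whose gap is nearly the number of players.

## 4 Problem Formulation

### 4.1 Preliminaries and Notation

Logarithms are binary. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$. A problem is *quasi-NP-hard* if a deterministic quasi-polynomial time algorithm for it would give one for every problem in NP.

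**Fact 1** ([9])**.** *For every $\delta>0$, given $N=2^\nu$ equations over $\mathbb F_2$ in $N$ variables, each involving three variables, it is NP-hard to distinguish:*

- *YES: some assignment violates at most $\delta N$ equations;*
- *NO: every assignment violates at least $N/5$ equations.*

The usual statement has $1/2-\delta$ in place of $1/5$ and no condition on the sizes. To obtain this form, add unused variables and repeat the equations as evenly as possible. Violated fractions change by a factor of at most two. We index the equations by $e\in\mathbb Z_N$ and write them as $e(y)=\beta_e$.

**Fact 2** ([7])**.** *For $\kappa\ge2\mu$ there are $\sigma\le\kappa^{O(1)}$ polynomial time maps $D_1,\dots,D_\sigma:\{0,1\}^\kappa\to\{0,1\}^\mu$ with the following property. If $G\subseteq\{0,1\}^\mu$ has density greater than $1/2$, then fewer than $4^\mu$ inputs have all their images outside $G$.*

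These maps come from fixing the seed of an extractor for min-entropy $2\mu$, with error $1/2$ and seed length $O(\log\kappa)$.

Throughout, $N$ is sufficiently large in terms of $\delta$. The word *polylogarithmic* refers to $N$, with an exponent that may depend on the fixed parameters.

### 4.2 Problem Definition

We follow [14]. Space is a grid with $S$ locations, and time has $T$ instants. A trajectory is a sequence of locations with increasing time stamps. Fix weights $w_s>0$ and $w_t\ge0$. A box spanning $\ell_x\times\ell_y$ locations and $\ell_t$ instants costs
$$w_s(\log \ell_x+\log \ell_y)+w_t\log \ell_t .$$
Suppressing a point costs $c_\bot=w_s\log S+w_t\log T$.

**Definition 3** (*Matching and Loss*)**.** A *link* contains one point of each trajectory in a group. A *matching* is a sequence of links that is strictly increasing in time in every trajectory. The *share* of a trajectory is the total cost of the bounding boxes of the links, plus $c_\bot$ for each of its unmatched points. The *log cost* is the sum of the shares. The *loss* is the log cost divided by $c_\bot$ times the total number of points.

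**Theorem 4.** *For $k\ge2$ trajectories, $k-1$ pairwise alignments yield a matching whose loss is at most $k-1$ times the optimum.*

*Proof.* Let $tr_1$ be a shortest trajectory. In every matching, the share of $tr_i$ exceeds that of $tr_1$ by the same amount $c_\bot(|tr_i|-|tr_1|)\ge0$. It therefore suffices to approximate the share of $tr_1$.

For each $i>1$, use the dynamic program of [14] to minimize this share for the pair $tr_1,tr_i$. The minimum is at most the optimal share in the whole group, because dropping trajectories only shrinks boxes. Link each point of $tr_1$ that is matched in all pairs to its $k-1$ partners.

Intervals of lengths $\ell_i$ with a common point have a union of length at most $1+\sum(\ell_i-1)\le\prod\ell_i$. Thus a link costs at most the sum of its pairwise costs. Every unmatched point of $tr_1$ is unmatched in some pair. The resulting share is hence at most the sum of the $k-1$ pairwise shares. □

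## 5 Decoding from Lists

In this section we select a few linear measurements of an assignment $y\in\mathbb F_2^N$. If their results lie in prescribed lists, then $y$ must agree, on any chosen variables, with one of polynomially many fixed assignments.

### 5.1 Windows

Set
$$s=\lceil1/\delta\rceil,\qquad h=16s+40,\qquad h'=4((2s+1)h+2).$$
Let $K_0\subset K_1\subset\cdots$ be fields of sizes $q_j=N^{8\cdot2^j}$, and let $g_j$ generate $K_j^*$.

Index the variables by $\{0,1\}^\nu$, and let $f_y$ be the multilinear extension of $y$. For a field element $c$, write $\hat c=(c,c^2,c^4,\dots)$, with the length required by the context. If $p\ne0$ is multilinear in $r\le\nu$ variables, then $p(\hat c)$ is a nonzero polynomial in $c$ of degree less than $2^r\le N$.

**Definition 5** (*Window*)**.** Let $p$ be multilinear over $K_j$. Its level-$j$ *window* at $c\in K_j$ is
$$\big(p(\hat c),\,p(\widehat{g_jc}),\,\dots,\,p(\widehat{g_j^{s-1}c})\big)\in K_j^s.$$

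Suppose we are given *lists* $W_j\subseteq K_j^s$ with $|W_j|<q_j^{s/2}$. Call a subset of $K_j$ *small* if it has at most $q_j^{3/4}$ elements. The *hit set* of $p$ consists of the $c$ at which its window lies in $W_j$. Let $\mathcal L_j$ be the set of multilinear polynomials over $K_j$ whose hit set is not small.

**Lemma 6.** *For each $r\le\nu$, the set $\mathcal L_j$ contains at most $q_j^s$ polynomials in $r$ variables.*

*Proof.* Drop the index $j$. Since $|W|<q^{s/2}$, some nonzero polynomial $Q$ in $s$ variables, with individual degrees less than $\sqrt q$, vanishes on $W$. For $p\in\mathcal L$, put $f(x)=p(\hat x)$. The polynomial $Q(f(x),f(gx),\dots,f(g^{s-1}x))$ has degree less than $s\sqrt qN\le q^{3/4}$ and vanishes on the hit set. It is therefore zero.

The polynomial $x^{q-1}-g$ is irreducible [6], and modulo it we have $f(g^lx)=f(x)^{q^l}$. Hence the residue of $f$ is a root of $Q(z,z^q,\dots,z^{q^{s-1}})$, a nonzero polynomial of degree less than $q^s$. Distinct $p$ have distinct residues. □

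### 5.2 Opening Algorithm

A *slice* $\Lambda$ fixes some of the $\nu$ coordinates and leaves the others free. A *cell* is a triple $(\Lambda,j,c)$. Its *content* under $y$ is the level-$j$ window of $f_y|_\Lambda$ at $c$, which is an $\mathbb F_2$-linear function of $y$. A *seed* $\xi$ specifies elements $\xi_{j,1},\dots,\xi_{j,h'}\in K_j$ for each level $j$.

**Algorithm 1** Open$(\Lambda,j,\mathcal P)$

**Require:** a seed $\xi$, a slice $\Lambda$, and a nonempty set $\mathcal P$ of points of $\Lambda$ over $K_j$.
**Ensure:** output a set of cells.

1. For each $l\le h'$, output $(\Lambda,j,\xi_{j,l})$ and add the $s$ points of its window to $\mathcal P$.
2. Let $r$ be the number of free variables. If $r\le2$, return.
3. Split the free variables, in order, into groups $X,Y,Z$, where $|X|=|Y|=\lfloor r/3\rfloor$.
4. Let $A$ be the set of $X$-parts of points in $\mathcal P$. Let $B=\{\hat\xi_{j,l}:l\le h'\}$ and $\Gamma=\{\hat\xi_{j,l}:l\le h\}$.
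5. Add the points $A\times B\times\Gamma$ of $\Lambda$ to $\mathcal P$.
6. For every slice $\Lambda'$ obtained from $\Lambda$ by fixing $X$ to a member of $A$, or $Y$ to a member of $B$, or $Z$ to a member of $\Gamma$, call Open$(\Lambda',j+1,\mathcal P\cap\Lambda')$.

To *open* a nonempty set $\mathcal P\subseteq\{0,1\}^\nu$ of variables, run the algorithm at level 0 with all coordinates free. Each recursive call retains at most $4/5$ of the free variables. The last level $J$ depends only on $\nu$ and is $O(\log\nu)$, so $\log q_J$ is polylogarithmic.

**Lemma 7.** *Opening $\mathcal P$ outputs $|\mathcal P|\cdot\mathrm{polylog}\,N$ cells. Over all seeds and all $\mathcal P$, at most $Nq_j^7$ slices, at most $Nq_j^7$ $X$-parts, and at most $q_j^9/2$ cells can occur at level $j$.*

*Proof.* A call that receives $a$ points passes at most $3(a+sh')(1+hh')=O(a)$ points to its children, and each child receives at least one. Since $J=O(\log\nu)$, the first claim follows.

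Every point handled at level $j$ arises from a Boolean point by at most three overwrites per level $l\le j$. An overwrite replaces a subset of the coordinates by $\hat c$ for some $c\in K_l$. The number of such points is at most
$$N\prod_{l\le j}(Nq_l)^3\le N^{3j+4}q_j^6\le q_j^7.$$
A slice or an $X$-part is specified by such a point and a subset of the coordinates. A cell needs one more element of $K_j$. □

**Lemma 8.** *Fix lists $W_0,\dots,W_J$. There is a set $\mathcal Y$ of at most $N^{8s}$ assignments such that all but a $4/q_0$ fraction of seeds have the following property. For every $\mathcal P$ and $y$, if each cell output by opening $\mathcal P$ has its content under $y$ in the list of its level, then $y$ agrees on $\mathcal P$ with a member of $\mathcal Y$.*

*Proof.* We first define two families of objects that do not depend on the seed. Fix a level $j$, write $q=q_j$, and consider every possible number of free variables.

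*Differences.* These are the polynomials
$$p(Y,\hat c)-p'(a,Y),\qquad p(X,\hat c)-p'(X,\hat b),\qquad p(\hat b,Z)-p'(a,Z),$$
where $p,p'\in\mathcal L_{j+1}$, $b,c\in K_j$, and $a$ is a possible $X$-part. By Lemmas 6 and 7, there are at most $q^{4s+9}$ differences.

*Anchors.* An anchor consists of $c_1,\dots,c_h\in K_j$ and polynomials $p_1,\dots,p_h\in\mathcal L_{j+1}$ in $(X,Y)$. There are at most $\nu q^{(2s+1)h}$ anchors. Say that $b\in K_j$ *fits* the anchor if some $u_b\in\mathcal L_{j+1}$, in the variables $(X,Z)$, satisfies
$$u_b(X,\hat c_l)=p_l(X,\hat b)\quad\text{for all }l\le h. \tag{1}$$

If the set of fitting elements is not small, fix $2^{|Y|}$ of them together with their polynomials $u_b$. Interpolation gives a multilinear $p^*$ with $p^*(X,\hat b,Z)=u_b$ for these $b$. Apply a fixed $K_j$-linear projection $K_{j+1}\to K_j$ to the coefficients of $p^*$, and call the result a *candidate*. All multilinear polynomials over $K_j$ in at most two variables are also candidates. At level $J$, only these last candidates are needed.

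We require two conditions of the seed at every level.

- (a) No nonzero difference vanishes at all of $\hat\xi_{j,1},\dots,\hat\xi_{j,h}$.
- (b) If the fitting set of an anchor, or the hit set of a candidate, contains all of $\xi_{j,1},\dots,\xi_{j,h'}$, then it is not small.

Condition (a) fails with probability at most $q^{4s+9-h/4}=1/q$. Condition (b) fails with probability at most $q^{(2s+1)h+1-h'/4}=1/q$. The total over all levels is at most $4/q_0$.

Fix a seed satisfying both conditions, and let $y$ be as in the statement. We prove by downward induction on $j$ that, for every level-$j$ call, some member of $\mathcal L_j$ agrees with $f_y$ on the set $\mathcal P$ as it stands after step 1. It suffices to find a candidate with this agreement. Indeed, its windows at all $\xi_{j,l}$ then lie in $W_j$, so (b) puts it in $\mathcal L_j$.

For a call that returns in step 2, take $f_y|_\Lambda$.

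For any other call, induction provides polynomials in $\mathcal L_{j+1}$ for the children. Denote them by $v_a(Y,Z)$ for $a\in A$, by $v'_b(X,Z)$ for $b\in\{\xi_{j,1},\dots,\xi_{j,h'}\}$, and by $p_l(X,Y)$ for $c_l=\xi_{j,l}$, $l\le h$. Each agrees with $f_y$ on its part of $A\times B\times\Gamma$. By step 1, the set $A$ contains every $\hat\xi_{j,l}$. Condition (a) therefore gives the identities
$$v_a(Y,\hat c_l)=p_l(a,Y),\qquad v'_b(X,\hat c_l)=p_l(X,\hat b). \tag{2}$$

The second identity says that every $\xi_{j,l}$ fits the anchor $(c_l,p_l)_{l\le h}$. By (b), the polynomial $p^*$ of this anchor is defined. For each $b$ used to interpolate it, (1) and (2) give
$$v_a(\hat b,\hat c_l)=p_l(a,\hat b)=u_b(a,\hat c_l)\quad\text{for all }l\le h.$$
By (a), $v_a(\hat b,Z)=u_b(a,Z)=p^*(a,\hat b,Z)$. This holds for $2^{|Y|}$ values of $b$, so $v_a=p^*(a,\cdot,\cdot)$.

Every point of $\mathcal P$ has its $X$-part in $A$, so $p^*$ agrees with $f_y$ on $\mathcal P$. Projection preserves this agreement, because the points and values lie over $K_j$. This completes the induction.

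Finally, let $\mathcal Y$ consist of the tables on $\{0,1\}^\nu$ of the $\nu$-variate members of $\mathcal L_0$, with values outside $\mathbb F_2$ replaced by 0. Lemma 6 bounds their number by $q_0^s=N^{8s}$. □

## 6 A Game of Time Shifts

We now construct a game in which $k$ players try to produce few distinct answers to a random test. In the YES case they produce only $k^{O(\delta)}$ on average. In the NO case they must produce $k^{1-o(1)}$.

### 6.1 Players and Tests

Let $u=\lceil\nu/\delta^2\rceil$ and fix $\rho\in\mathbb Z_N^u$. For each $e\in\mathbb Z_N$, the equations $(e+\rho_1,\dots,e+\rho_u)$ form a *batch*. A random equation of a random batch is uniform.

Call $\rho$ *balanced* if some assignment violates at most a $2\delta$ fraction of every batch. In the YES case a balanced $\rho$ exists: by Hoeffding's inequality, a random $\rho$ fails on a given batch with probability at most $N^{-2}$. Our reductions try all $N^u$ values of $\rho$ and accept if any resulting instance is accepted. We may therefore assume that $\rho$ is balanced in the YES case. The analysis of the NO case holds for every $\rho$.

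A *task* consists of a seed and a sequence of $m=1000s\nu$ batches. Its equations are the $mu$ equations of these batches, counted with multiplicity. Its cells are obtained by opening all variables of these equations with its seed.

Let $\Omega$ be the set of tasks. Then $|\Omega|=2^\mu$ for a polylogarithmic integer $\mu$. Put
$$\kappa=\mu^2,\qquad k=2^\kappa.$$
The *players* are the vectors $i\in\mathbb F_2^\kappa$. Player $i$ receives the tasks $D_1(i),\dots,D_\sigma(i)$ from Fact 2. For each level, list the cells of all these tasks, padding by repetition to a common polylogarithmic length.

A *strategy* for player $i$ is an arbitrary tuple of assignments $(y_i^1,\dots,y_i^\kappa)$. A probe obtains from each player an *address* and a *value*.

**Definition 9** (*Probes and Tests*)**.**

- A *cell probe* specifies a level $j$, a position in the lists of level-$j$ cells, and an index $l\le\kappa$. The address of player $i$ is its cell in that position, and the value is the content of that cell under $y_i^l$. The *bound* of the probe is $q_j^{s/4}$.
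- An *equation probe* picks $a\le\sigma$ uniformly. The address of player $i$ is the task $D_a(i)$. The value has $20\kappa$ bits. For each bit, the probe independently picks a uniform position in $\{1,\dots,mu\}$ and a uniform $\alpha\in\mathbb F_2^\kappa$. If $e$ is the equation in that position of $D_a(i)$, the bit is
$$\sum_{l=1}^\kappa\alpha_l\big(e(y_i^l)+i_l\beta_e\big).$$
- A *test* draws independent uniform cell probes until the product of their bounds is at least $k$, and then draws an equation probe. A player's *outcome* is its sequence of addresses and values.

All players face the same test. The number $C$ of possible cell probes is polylogarithmic. Every bound is at least $N$, so we can draw $\lceil\kappa/\nu\rceil$ cell probes in advance and use a prefix. A test is thus a uniform element of a set $\mathcal T$ of quasi-polynomial size. The choices of $\alpha$ ensure $|\mathcal T|\ge k^2$.

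For fixed strategies and a set $U$ of players, let $\mathrm{val}(U)$ be the expected number of distinct outcomes in $U$.

### 6.2 The Gap

**Lemma 10.** *In the YES case, some strategies give $\mathrm{val}(\mathbb F_2^\kappa)\le k^{130\delta}$.*

*Proof.* Let $y$ witness that $\rho$ is balanced, and put $y_i^l=i_ly$. A cell then has at most two contents. By Lemma 7, a cell probe with bound $L$ has at most $q_j^9=L^{36/s}$ outcomes. The product of the bounds used in a test is at most $kq_J^{s/4}\le k^2$. The cell probes therefore have at most $k^{72\delta}$ joint outcomes.

A bit of the equation probe equals $\langle\alpha,i\rangle(e(y)+\beta_e)$. For a fixed address, it is zero for all players unless $y$ violates $e$, which has probability at most $2\delta$. The expected number of outcomes of this probe is thus at most $|\Omega|(1+2\delta)^{20\kappa}$. This is at most $k^{58\delta}$, since $40/\ln2<58$ and $|\Omega|=k^{o(1)}$. □

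Put
$$\Delta_0=8\sigma|\Omega|^2,\qquad\Delta=\Delta_0(2C^2)^{\lceil\kappa/\nu\rceil}.$$
Since $\log C=O(\log\nu)$, we have $\Delta=k^{o(1)}$.

**Lemma 11.** *In the NO case, $\mathrm{val}(U)\ge|U|/\Delta$ for all strategies and every set $U$ of players.*

*Proof.* Define $\mathrm{val}_M$ like $\mathrm{val}$, but stop drawing cell probes when the product of their bounds reaches $M$. We prove by induction on $d$ that
$$|U|\le M\le N^d\quad\Longrightarrow\quad\mathrm{val}_M(U)\ge\frac{|U|}{\Delta_0(2C^2)^d}. \tag{3}$$
The lemma is the case $M=k$, $d=\lceil\kappa/\nu\rceil$. The claim is trivial if $|U|\le\Delta_0$, which covers $d=0$. Assume $|U|>\Delta_0$.

A cell probe with bound $L$ partitions $U$ by outcome. Call a class, and each of its players, *light* if the class has size at most $|U|/L$.

*Case 1: some cell probe has at least $|U|/(2C)$ light players.* This probe is drawn first with probability $1/C$. Players in different classes then have different final outcomes. Applying (3) to each light class with parameters $M/L$ and $d-1$ gives
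$$\mathrm{val}_M(U)\ge\frac1C\cdot\frac{|U|}{2C}\cdot\frac1{\Delta_0(2C^2)^{d-1}},$$
as required.

*Case 2: there is no such probe.* Remove every player that is light for some probe. The remaining set $U'$ has size at least $|U|/2$. On $U'$, a probe with bound $L$ has at most $L$ outcomes.

Let $W_j$ contain all values returned on $U'$ by level-$j$ cell probes. Then $|W_j|\le Cq_j^{s/4}<q_j^{s/2}$. Apply Lemma 8 to these lists to obtain $\mathcal Y$.

Call a task *good* if its seed has the property in Lemma 8 and, for all $y,y'\in\mathcal Y$, the assignment $y+y'$ violates at least a tenth of its equations. Each $y+y'$ violates at least a fifth of the whole system. By Hoeffding's inequality, the fraction of tasks that are not good is at most
$$4/q_0+N^{16s}\exp(-m/50)<1/2.$$
By Fact 2, fewer than $|\Omega|^2$ players have no good task. Let $U_a$ consist of the players in $U'$ whose $a$-th task is good. It follows that $\sum_a|U_a|\ge|U|/4$.

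Condition on the equation probe picking $a$, and take distinct $i,i'\in U_a$ with the same address. Choose $l$ with $i_l\ne i'_l$. On the variables of their common task, both $y_i^l$ and $y_{i'}^l$ agree with members of $\mathcal Y$. Hence, for at least a tenth of its equations,
$$\big(e(y_i^l)+i_l\beta_e\big)+\big(e(y_{i'}^l)+i'_l\beta_e\big)=e(y_i^l+y_{i'}^l)+\beta_e=1.$$
For such an equation, a random $\alpha$ gives the two players different bits with probability $1/2$. They therefore have the same outcome with probability at most $(19/20)^{20\kappa}\le1/k$.

The expected number of colliding pairs in $U_a$ is at most $|U_a|^2/(2k)\le|U_a|/2$. So $U_a$ has at least $|U_a|/2$ distinct outcomes in expectation. Averaging over $a$ gives $\mathrm{val}_M(U)\ge|U|/(8\sigma)$, which implies (3). □

### 6.3 Encoding Strategies as Shifts

Addresses do not depend on strategies. Values are affine functions of strategies, and their linear parts depend only on the test and the address. Consequently, adding the same tuple to all strategies preserves the number of distinct outcomes of every test. This invariance lets us encode strategies as time shifts.

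Encode pairs (test, outcome) as vectors in a binary vector space $\mathcal O$ of polylogarithmic dimension.

**Lemma 12.** *In quasi-polynomial time one can construct an integer $H\ge k$ and sets $F_i(x)\subseteq\mathcal O$, periodic in $x\in\mathbb Z$ with period $H$, such that:*

- *In the YES case, there are shifts $0\le\theta_i<H$ for which $|\bigcup_iF_i(x+\theta_i)|$ has average at most $2|\mathcal T|k^{130\delta}$ over a period.*
- *In the NO case, $|\bigcup_{i\in U}F_i(x_i)|\ge|\mathcal T||U|/\Delta$ for every $U$ and all integers $x_i$.*

*Proof.* We first shorten the strategies. Let $V_i\subseteq\mathbb F_2^N$ be spanned by the linear functionals that probes apply to an assignment of player $i$. These are the bits of its cell contents and the left sides of its equations. The dimension of $V_i$ is polylogarithmic, so $V=\bigcup_iV_i$ has quasi-polynomial size.

While the ambient space contains a vector outside the image of $V$, take the quotient by that vector. Such a vector is found by examining at most $|V|+1$ vectors, and each quotient is injective on the image of every $V_i$. We obtain a linear map $\Phi:\mathbb F_2^N\to\mathbb F_2^d$ with $2^d\le|V|$ that is injective on every $V_i$. For each $i$ and $y$, there is therefore a vector $z$ such that $\Phi^{\mathsf T}z$ and $y$ agree on all functionals in $V_i$.

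Put $D=\kappa d$. Applying $\Phi^{\mathsf T}$ blockwise associates a strategy with each vector in $\mathbb F_2^D$, and every strategy of a player is equivalent to one of this form.

Let $H=(kD)^D$. Let $z(x)\in\mathbb F_2^D$ list the parities of the base-$kD$ digits of $x\bmod H$. Define $F_i(x)$ to contain, for each test, the pair consisting of that test and the outcome of player $i$ under $z(x)$. The NO case is now Lemma 11.

In the YES case, let $z_i$ represent the strategy from Lemma 10, and let $\theta_i$ have the bits of $z_i$ as its digits. If no digit of $x\bmod H$ equals $kD-1$, there are no carries, so $z(x+\theta_i)=z(x)+z_i$ for all $i$. By invariance, the union then has size at most $|\mathcal T|k^{130\delta}$. The other values of $x$ form at most a $1/k$ fraction of a period, and their unions have size at most $k|\mathcal T|$. □

## 7 Hardness of Trajectory Alignment

Fix $0<\varepsilon\le1/2$, put $\delta=\varepsilon/300$, and choose an integer $2\le t\le k$. In the theorems below, larger values of $\varepsilon$ follow from smaller ones.

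### 7.1 From Sets to Strings

Put $f=|\mathcal T|t/\Delta$, and choose an integer $a$ with $f/8<2^a\le f/4$. Let $\mathcal H$ be the space of affine maps $\mathcal O\to\mathbb F_2^a$. Put $R=kH$, and let $\lambda$ be the least integer with
$$2^\lambda\ge(16kR|\mathcal H|^3)^{1/\varepsilon}.$$
Fact 2 gives maps $D'_1,\dots,D'_{\sigma'}:\{0,1\}^\lambda\to\mathcal H$. Both $\lambda$ and $\sigma'$ are polylogarithmic.

A *letter* is a pair $(\zeta,\phi)\in\{0,1\}^\lambda\times\mathcal H$. Let $P$ be the number of letters. A set $F\subseteq\mathcal O$ *blocks* the letter $(\zeta,\phi)$ if one of the maps $\phi+D'_l(\zeta)$ has a zero in $F$.

**Lemma 13.** *A set $F$ blocks at most an $8\sigma'|F|/f$ fraction of the letters. If $|F|\ge f$, it blocks all but at most $|\mathcal H|^3$ letters.*

*Proof.* For a random letter, each map $\phi+D'_l(\zeta)$ is uniform. A union bound gives the first claim.

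Suppose $|F|\ge f$. A uniform affine map has at least four zeros in $F$ in expectation, and its values are pairwise independent. By Chebyshev's inequality, it has a zero in $F$ with probability at least $3/4$. For each $\phi$, Fact 2 now leaves fewer than $|\mathcal H|^2$ values of $\zeta$ unblocked. □

The string $\mathrm{str}_i$ consists of $R$ *rows*, numbered from 0. Row $x$ lists all letters in a fixed order, except that each letter blocked by $F_i(x)$ is replaced by a private symbol $*_i$. Every string has length $n=RP$, and the construction takes quasi-polynomial time.

**Theorem 14.** *Fix rational numbers $0<\varepsilon<\gamma\le1$. Given $k$ strings of length $n$ over an alphabet that is part of the input, it is quasi-NP-hard to distinguish:*

- *all $k$ strings have a common subsequence of length at least $(1-k^{\varepsilon-\gamma})n$;*
- *no $\lceil k^\gamma\rceil$ of the strings have a common subsequence longer than $n^\varepsilon$.*

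*Proof.* Use $t=\lceil k^\gamma\rceil$.

In the YES case, for each $0\le x<R-H$, match the letters that survive in row $x+\theta_i$ of every $\mathrm{str}_i$. The unused rows form a $1/k$ fraction of each string, and $x$ ranges over whole periods. By Lemmas 12 and 13, the omitted fraction is at most
$$\frac1k+\frac{16\sigma'\Delta k^{130\delta}}t\le\frac{k^{\varepsilon/2}}t. \tag{4}$$

In the NO case, take a common subsequence of $t$ strings. It contains no private symbol. Cut it whenever one of these strings enters a new row, obtaining at most $tR$ pieces. Within a piece, each $\mathrm{str}_i$ stays in a single row $x_i$. The letters of the piece are thus distinct and are not blocked by $\bigcup_iF_i(x_i)$. This union has size at least $f$ by Lemma 12. By Lemma 13, the total length is at most $tR|\mathcal H|^3\le n^\varepsilon$. □

### 7.2 From Strings to Trajectories

**Theorem 15.** *Fix $w_s>0$, $w_t\ge0$, and rational numbers $0<\varepsilon<\gamma\le1$. Given $k$ trajectories of $n$ points, with coordinates of $O(k^2\log n)$ bits, it is quasi-NP-hard to distinguish:*

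- *the whole group has a matching of loss at most $k^{\varepsilon-\gamma}$;*
- *every matching of every subgroup of at least $\lceil k^\gamma\rceil$ trajectories has loss at least $1-1/k$.*

*In particular, approximating the optimal log cost within $k^{1-\varepsilon}$ is quasi-NP-hard for every $\varepsilon>0$.*

*Proof.* Number the symbols of the strings above from 0 to $P+k-1$. Use a grid with $(P+k)G\times1$ locations and $T=n$ instants. If position $p$ of a string holds symbol $a$, its trajectory visits location $aG$ at time $p$. Put
$$\eta=\frac{w_s\log(P+k)+w_t\log n}{c_\bot}.$$
A link of equal symbols costs at most $w_t\log n\le\eta c_\bot$. Any other link costs at least $w_s\log G=(1-\eta)c_\bot$. The links of equal symbols form a common subsequence. Hence the optimal loss of any subgroup is within $\eta$ of $1-\mathrm{LCS}/n$.

Choose $\log G=\Theta(k^2\log n)$ so that $\eta\le k^{-2}$. In the YES case, (4) gives loss at most $k^{\varepsilon/2}/t+k^{-2}\le k^{\varepsilon-\gamma}$. In the NO case, since $n\ge k^4$ and $\varepsilon\le1/2$, the loss is at least $1-n^{\varepsilon-1}-k^{-2}>1-1/k$.

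For the last assertion, take $\gamma=1$ and replace $\varepsilon$ by $\varepsilon/2$. □

If $G$ is instead a sufficiently large constant power of $n$, then $\eta$ is an arbitrarily small constant. So even on grids of polynomial size, it is quasi-NP-hard to distinguish loss at most 1% from loss at least 99%.

When $w_t>0$, large coordinates are necessary for the full ratio. In that case every link of non-identical points costs at least $\min(w_s,w_t)$, so linking only identical points gives ratio $O(\log(ST))$.

## 8 Extension to Other Settings

### 8.1 Two Locations

Use the construction of Section 7.1 with $t=k/4$. Put $b=100\log P$ and $Q=Pb$. Divide a binary word $w$ of length $Q$ into $P$ *chunks* of length $b$, one per letter, and extend $w$ periodically.

**Lemma 16.** *In quasi-polynomial time one can find $w$ with the following property. Let $w'$ arise from the periodic word by complementing any set of chunks, and let $I,I'$ be intervals of length $b$. Then there is no sequence of $0.98b$ pairs $(p,p')\in I\times I'$, strictly increasing in both coordinates, with $w_p=w'_{p'}$ and $p\not\equiv p'\pmod Q$.*

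*Proof.* There are at most $4Q^2\binom b{0.02b}^2\le4Q^22^{0.29b}$ choices of the intervals modulo $Q$, the relevant complementations, and the pairs.

Fix one choice. Its pairs form a directed graph on the residues modulo $Q$, without loops and with all in-degrees and out-degrees at most one. Deleting one edge from each cycle leaves a forest with at least $0.49b$ edges. A random $w$ thus satisfies all the equalities with probability at most $2^{-0.49b}$. The union bound is $4Q^22^{-0.2b}<1$.

This argument needs only $2b$-wise independent bits. Enumerate such a sample space, of size $Q^{O(b)}$, and check each word by dynamic programming. □

**Theorem 17.** *For every $0<\varepsilon<1$, given $k$ binary strings of length $n$, it is quasi-NP-hard to distinguish $n-\mathrm{LCS}\le k^{-1+\varepsilon}n$ from $n-\mathrm{LCS}\ge n/3200$. Consequently, for $w_t=0$ on a $2\times1$ grid, it is quasi-NP-hard to distinguish optimal loss at most $k^{-1+\varepsilon}$ from optimal loss at least $1/3200$.*

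*Proof.* Each string now consists of $R$ copies of $w$, again called rows, so $n=RPb$. For $i\ne0$, complement in row $x$ of $\mathrm{str}_i$ the chunks whose letters are blocked by $F_i(x)$. Leave $\mathrm{str}_0$ unchanged. The YES case follows from (4) by matching whole chunks.

In the NO case, fix a common subsequence that omits $E$ positions of each string. For each $i\ne0$, it pairs positions $p$ of $\mathrm{str}_0$ with positions $p'$ of $\mathrm{str}_i$. Call a pair *straight* if its offset $p'-p$ is divisible by $Q$, and add the straight pairs $(-1,-1)$ and $(n,n)$.

Two consecutive straight pairs enclose a possibly empty *gap* in $\mathrm{str}_0$. The gap is *level* if their offsets are equal, and a *jump* otherwise. A jump omits at least $Q$ positions in one of the two strings, so each $i$ has at most $2R$ jumps.

A chunk of $\mathrm{str}_0$ is *lost for $i$* if it contains no straight pair. For a lost chunk, at least $b/100$ positions are omitted, either in the chunk or between its partners in $\mathrm{str}_i$. Otherwise more than $0.98b$ of its partners would lie in an interval of length $b$, contrary to Lemma 16. Different chunks are charged disjoint positions, so at most $200E/b$ chunks are lost for each $i$. We bound two kinds of chunks.

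1. At most $400E/b$ chunks are lost for $k/2$ or more players.
2. At most $1200E/b$ chunks lie in a level gap of some player.

The first bound follows by averaging. For the second, consider a level gap containing $j\ge1$ whole chunks. All of them are lost. The two strings omit equally many positions there, so $\mathrm{str}_0$ omits at least $jb/200$. The gap has length at most $3jb$, so at least $1/600$ of it is omitted. A minimal subfamily of these intervals with the same union covers each position at most twice. Their union therefore has length at most $1200E$.

Now cut $\mathrm{str}_0$ at the row boundaries and at both ends of every jump. This creates at most $4kR$ segments and splits at most $4kR$ chunks.

Consider a segment containing a whole chunk that is not of the first kind. At least $k/2-1\ge t$ players have a straight pair in it. For each such player $i$, the segment meets no jump, and all its straight pairs lead to one row $x_i$ of $\mathrm{str}_i$. If the letter of a whole chunk in the segment is blocked by $F_i(x_i)$, that chunk is complemented in row $x_i$. It then has no straight pair and lies in a level gap. By Lemmas 12 and 13, all but $|\mathcal H|^3$ whole chunks of the segment are of the second kind.

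Counting all chunks gives
$$RP\le1600E/b+4kR(|\mathcal H|^3+1)\le1600E/b+RP/2,$$
so $E\ge n/3200$.

On a $2\times1$ grid with $w_t=0$, a link costs either zero or $c_\bot$. The optimal loss is therefore exactly $1-\mathrm{LCS}/n$. □

### 8.2 Unions of Translates

Any choice of translations is a $k$-approximation for Minimum Soapy Union. This is also nearly optimal.

**Theorem 18.** *For every $\varepsilon>0$, approximating Minimum Soapy Union on $k$ sets within $k^{1-\varepsilon}$ is quasi-NP-hard.*

*Proof.* Identify $\mathcal O$ with $\{0,\dots,L-1\}$. Put $M=8L^3$ and $\psi(o)=o+2Lo^2$. For $o\ne o'$, the differences
$$\psi(o)-\psi(o')=(o-o')(1+2L(o+o'))$$
are nonzero and distinct modulo $M$. Indeed, they have absolute value less than $M/2$, and reduction modulo $2L$ recovers $o-o'$. Such Golomb rulers also appear in [15]. Define
$$A_i=\{xM+\psi(o):0\le x<H,\ o\in F_i(x)\}.$$

In the YES case, translate $A_i$ by $-\theta_iM$. All row indices then lie between $-H$ and $H-1$, so Lemma 12 bounds the union by $4H|\mathcal T|k^{130\delta}$.

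In the NO case, group the players by their translations modulo $M$. Applying Lemma 12 row by row shows that a group $U$ has a union of size at least $H|\mathcal T||U|/\Delta$. Two sets from different groups can overlap through only one pair $(o,o')$, and hence in at most $H$ integers. The whole union has size at least
$$\frac{kH|\mathcal T|}{\Delta}-\frac{k^2H}2\ge\frac{kH|\mathcal T|}{2\Delta}.$$
The gap between the two cases is at least $k^{1-130\delta}/(8\Delta)>k^{1-\varepsilon}$. □

## 9 Conclusions and Future Work

Unless NP has quasi-polynomial time algorithms, the exponent of $k$ in the simplest approximation for trajectory alignment cannot be improved. Optimal loss $o(1/k)$ allows an efficient anonymizer to retain almost everything. On large grids, optimal loss $k^{-1+\varepsilon}$ allows it to guarantee almost nothing.

Three questions remain. Our reductions take quasi-polynomial time, and we have not obtained the same bounds from $\mathrm P\ne\mathrm{NP}$ alone. A factor $k^\varepsilon$ separates the upper and lower bounds. Finally, the hard trajectories are artificial and highly periodic, so they do not contradict the experiments of [14]. It would be useful to know which restrictions on repeated routes permit better guarantees.

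## References

[1] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for k-anonymity. *Journal of Privacy Technology*, 2005.

[2] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

[3] A. Bhangale, D. Chakraborty, and R. Kumar. Hardness of approximation of (multi-)LCS over small alphabet. arXiv:2006.13449, 2020.

[4] D. Das and B. Saha. Approximating LCS and alignment distance over multiple sequences. In *APPROX/RANDOM*, 2022.

[5] P. Gopalan, V. Guruswami, and P. Raghavendra. List decoding tensor products and interleaved codes. *SIAM Journal on Computing*, 40(5), 2011.

[6] V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Transactions on Information Theory*, 54(1), 2008.

[7] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

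[8] B. Haeupler and A. Shahrasbi. Synchronization strings: Codes for insertions and deletions approaching the Singleton bound. In *STOC*, 2017.

[9] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

[10] B. Hemenway, N. Ron-Zewi, and M. Wootters. Local list recovery of high-rate tensor codes and applications. In *FOCS*, 2017.

[11] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing*, 24(5), 1995.

[12] D. Maier. The complexity of some problems on subsequences and supersequences. *Journal of the ACM*, 25(2), 1978.

[13] A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

[14] M. E. Nergiz, M. Atzori, Y. Saygın, and B. Güç. Towards trajectory anonymization: a generalization-based approach. *Transactions on Data Privacy*, 2:47–75, 2009.

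[15] F. Nicolas and S. Böcker. Minimum soapy union. arXiv:1109.3367, 2011.

[16] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

[17] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
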